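# On the estimation of smooth shift-invariant functionals from a deconvolution problem with an arbitrary kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** A periodic function $f$ of $d$ variables is blurred by a known probability kernel and observed in white noise. We estimate $T(f)$, where $T$ is smooth for the uniform norm and is shift-invariant or, more generally, depends smoothly on shifts. No integral form is assumed. Over Besov balls $B^s_{2,\infty}$ with $s>d/2$, we prove that the minimax risk for $T$ is at most a constant times the minimax risk for $\|f\|_2^2$. The two risks have the same explicit order if the Hessian of $T$ at the centre of the ball is coercive. The constants do not depend on the kernel, and both results also hold in density deconvolution. In white noise, one estimator adapts to $s$ in a compact subset of $(d/2,\infty)$, at a cost of at most a factor $(\log n)^2$ in sample size. For ordinary smooth kernels of degree $\delta\ge0$, the upper bound extends to Hölder balls with $s+\delta>d/4$. A cubic functional shows that neither $d/2$ nor $d/4$ can be lowered.

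**Keywords** Deconvolution · Nonlinear functionals · Minimax risk · Shift invariance · Grothendieck's inequality

## 1 Motivation

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. The data are given by

$$\mathrm dY(t)=(f\star g)(t)\,\mathrm dt+n^{-1/2}\mathrm dW(t),\qquad t\in\mathbb T^d, \tag{1}$$

where $W$ is a Gaussian white noise, $f$ is unknown and $g$ is a known probability measure. We also consider the density convolution model

$$Y_i=X_i+\varepsilon_i\in\mathbb T^d,\qquad i=1,\dots,n, \tag{2}$$

where $X_i$ has density $1+f$, $\varepsilon_i$ has law $g$, and all these variables are independent. The aim is to estimate a real number $T(f)$.

Minimax theory in these models has mostly concerned linear functionals (Butucea and Comte 2009) and the quadratic functional $Q(f)=\|f\|_2^2$. For $Q$, see Butucea (2007), Butucea and Méziani (2011) and Schluttenhofer and Johannes (2020). Our starting point is Chesneau (2011), who studies $Q$ in (1) with $d=1$. He builds one adaptive estimator for ordinary smooth kernels and another for supersmooth kernels, and asks whether a single one can serve for both.

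Much of the interest in $Q$ comes from its role as a model for other nonlinear functionals. With direct observations, the rates found for $Q$ by Bickel and Ritov (1988) extend to smooth integrals $\int\Phi(x,f(x))\,\mathrm dx$. See Birgé and Massart (1995), Laurent (1996), Kerkyacharian and Picard (1996) and Mukherjee et al. (2015). These works use the integral form of the Taylor expansion. Many quantities have no such form. An example is the effective conductivity of a periodic material, computed from a blurred image of it.

There is also an abstract theory of smooth functionals. See Ibragimov et al. (1986), Koltchinskii and Zhilova (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). It does not give the rates of $Q$ here. Smoothness in $\mathbb L^2$ already excludes $\int f^3$. Smoothness in the uniform norm admits $f\mapsto f(0)$, so by itself it cannot give more than pointwise rates.

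We show that symmetry supplies the missing condition. For $s>d/2$ and for every kernel, $Q$ is, up to constants, the hardest shift-invariant functional that is smooth in the uniform norm. The Fourier coefficients of $g$ may decay at any speed, oscillate or vanish. The reason is a structural fact: the derivatives of such a functional are dominated, in the Fourier basis, by those of an integral functional. For ordinary smooth kernels, Grothendieck's inequality takes us below $d/2$. In particular, with direct observations in white noise, all these functionals can be estimated at the parametric rate over Hölder balls with $s>d/4$. To our knowledge, even this special case is new.

Section 2 defines the function classes, and Sect. 3 the assumptions and the rate. The estimators are in Sect. 4 and the theorems in Sect. 5. Section 6 lists open questions. Section 7 contains the proofs.

## 2 Dyadic blocks and Besov balls

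### 2.1 Dyadic blocks

For $l\in\mathbb Z^d$, put $e_l(x)=e^{2\pi i\,l\cdot x}$ and $|l|=\max_k|l_k|$. Fourier coefficients are written $f_l$ and $g_l$. Let $\Lambda_0=\{0\}$ and $\Lambda_j=\{2^{j-1}\le|l|<2^j\}$ for $j\ge1$. Let $P_j$ be the projection on the frequencies in $\Lambda_j$, and $S_J=\sum_{j\le J}P_j$.

We also need smooth blocks. Fix an even $C^\infty$ function $\chi$ equal to $1$ on $[-1,1]^d$ and supported in $(-2,2)^d$. Let $\Pi_j$ be the Fourier multiplier $\chi(2^{-j}l)$, and $\Delta_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=S_{-1}=0$.

### 2.2 Besov balls

For $s,M>0$, put $\|f\|_{(s)}=\sup_j2^{js}\|P_jf\|_2$ and

$$B^s_{2,\infty}(M)=\{f:\|f\|_{(s)}\le M\},\qquad B^s_{\infty,\infty}(M)=\Big\{f:\sup_j2^{js}\|\Delta_jf\|_\infty\le M\Big\}.$$

The second set is a Hölder–Zygmund ball and lies in $B^s_{2,\infty}(CM)$. The first consists of continuous functions when $s>d/2$.

A class $\mathcal F\subset B^s_{2,\infty}(M)$ is *admissible* if it contains all mean-zero elements of $B^s_{2,\infty}(M_0)$ for some $M_0>0$. In model (2), we also require $1+f$ to be a density for all $f\in\mathcal F$. The minimax risk is

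$$\mathcal R_n(T,\mathcal F)=\inf_{\widetilde T}\sup_{f\in\mathcal F}\mathbb E\big(\widetilde T-T(f)\big)^2.$$

## 3 Preliminary study

### 3.1 Assumptions on $T$

Let $E$ be the space of real continuous functions on $\mathbb T^d$ with the uniform norm, and $\tau_yf=f(\cdot+y)$. A map from $E$ or $\mathbb T^d\times E$ into a Banach space is *smooth* if it is infinitely Fréchet differentiable and each derivative is bounded on bounded sets.

- *Assumption $(A_T)$.* The map $(y,f)\mapsto T(\tau_{-y}f)$ is smooth.
- *Assumption $(B_T)$, used only in Theorem 2.* There is $c>0$ such that $|T''(0)(h,h)|\ge c\|h\|_2^2$ for all $h\in E$ with mean zero.

Every smooth shift-invariant functional satisfies $(A_T)$. Point evaluation does not. Here are some examples, where $\alpha:\mathbb R\to(0,\infty)$ is $C^\infty$.

1. The integral $\int\Phi(x,f(x))\,\mathrm dx$, with $\Phi\in C^\infty$, satisfies $(A_T)$. It satisfies $(B_T)$ if $\partial_2^2\Phi(\cdot,0)$ does not vanish. This covers $Q$, and the entropy of a density $1+f$ bounded away from zero.

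2. With $(\xi_k)$ the canonical basis of $\mathbb R^d$, the trace of the effective conductivity is
$$T(f)=\sum_{k=1}^d\inf_{u\in H^1(\mathbb T^d)}\int\alpha(f)\,\|\xi_k+\nabla u\|^2 .$$
It is shift-invariant. It is smooth because inversion of coercive operators is smooth. If $\alpha(t)=1+t$ near $0$, then $T''(0)(h,h)=-2\|h\|_2^2$ for mean-zero $h$, so $(B_T)$ holds.

3. Let $u_f$ solve $-\operatorname{div}(\alpha(f)\nabla u)+u=\phi$, and let $\phi,\psi\in C^\infty$. Then $\int\psi u_f$ satisfies $(A_T)$, since shifting $f$ amounts to shifting $\phi$ and $\psi$.

### 3.2 The rate

Put $\sigma_l=n^{-1/2}|g_l|^{-1}\in[n^{-1/2},\infty]$, $\bar\sigma_j=\max_{\Lambda_j}\sigma_l$, $\mu_J=\max_{j\le J}\bar\sigma_j$, and

$$U_J=\sum_{|l|<2^J}\sigma_l^2,\qquad V_J=\sum_{|l|<2^J}\sigma_l^4,\qquad L_J=\sum_{j\le J}2^{-2js}\bar\sigma_j^2 .$$

The usual bias–variance balance for $Q$ is

$$\varphi_n=\min_{J\ge0}\big(2^{-4Js}+V_J+L_J\big). \tag{3}$$

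This definition makes sense for all real $n\ge1$.

We call $g$ *ordinary smooth of degree* $\delta\ge0$ if $|g_l|\asymp(1+|l|)^{-\delta}$, and then write $\gamma=2s+2\delta+d/2$. In this case $\varphi_n\asymp\max(n^{-1},n^{-4s/\gamma})$. We call $g$ *supersmooth of order* $b>0$ if $-\log|g_l|\asymp|l|^b$ for $l\ne0$. In this case $\varphi_n\asymp(\log n)^{-4s/b}$.

### 3.3 Independent copies of the coefficients

Fix $m\ge2$. In model (1), draw auxiliary independent white noises $W^0,\dots,W^m$, with average $\overline W$. The processes $Y+\sqrt{(m+1)/n}\,(W^r-\overline W)$ are independent copies of (1) with $n/(m+1)$ in place of $n$. Averaging an estimator over the auxiliary noises does not increase its risk. In model (2), split the sample into $m+1$ groups of size $\lfloor n/(m+1)\rfloor$.

Dividing the empirical Fourier coefficients by $g_l\ne0$ gives

$$Z^r_l=f_l+\zeta^r_l,\qquad r=0,\dots,m,$$

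where we set $Z^r_0=0$ in model (2). The $\zeta^r$ are independent and centred. For $f$ in a bounded subset of $E$,

$$\mathbb E\Big|\sum_lc_l\zeta^r_l\Big|^2\le C\sum_l|c_l|^2\sigma_l^2,\qquad \mathbb E|\zeta^r_l|^4\le C\sigma_l^4. \tag{4}$$

We identify $Z^r$ and $\zeta^r$ with their formal Fourier series.

## 4 Estimators

### 4.1 Estimator: arbitrary kernel

Let $s>d/2$ and $m+1>(4s+d)/(2s-d)$. Given a pilot estimator $\widehat f$ based on $Z^0$, set

$$\widehat T_J=\sum_{k=0}^m\frac1{k!}\,T^{(k)}(S_J\widehat f)\big(S_J(Z^1-\widehat f),\dots,S_J(Z^k-\widehat f)\big). \tag{5}$$

This Taylor estimator with sample splitting has the form used by Koltchinskii and Li (2023).

Let $J_n$ be the smallest $J\ge0$ with $2^{-4Js}\le\varphi_n$. For $j\le J_n$, let $P_j\widehat f$ be the projection of $P_jZ^0$ on the $\mathbb L^2$ ball of radius $M2^{-js}$. The other blocks are zero. We define $\widehat T=\widehat T_{J_n}$.

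### 4.2 Estimator: unknown smoothness

Let $d/2<s_0<s_1$ and $m+1>(4s_0+d)/(2s_0-d)$. Let $\bar J$ be the largest $J$ with $U_J(\log n)^2\le2^d$, and put

$$t_j=\kappa_0(U_j+\mu_j^2\log n)^{1/2},\qquad \lambda_J=(V_J\log n)^{1/2}+\mu_J^2\log n .$$

In (5), use the globally thresholded pilot $\widehat f=\sum_{j\le\bar J}P_jZ^0\,1_{\{\|P_jZ^0\|_2>2t_j\}}$. Following Lepski (1990), set

$$\widehat J=\min\big\{J\le\bar J:\ |\widehat T_{J'}-\widehat T_J|\le\kappa_1\lambda_{J'}\text{ for all }J<J'\le\bar J\big\}.$$

The estimator $\widehat T^{\rm ad}$ is $\widehat T_{\widehat J}$, truncated at $\pm\sup|T|$, the supremum being over $B^{s_0}_{2,\infty}(M)$.

### 4.3 Estimator: ordinary smooth kernel and low smoothness

For a bounded bilinear form $B$ on $E$, define

$$B^y(u,v)=B(\tau_{-y}u,\tau_{-y}v),\qquad B_i(u,v)=\int K_i(y)B^y(u,v)\,\mathrm dy,$$

where $K_i$ is the convolution kernel of $\Delta_i$. Then

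$$B_i(e_l,e_{l'})=0\quad\text{if }|l+l'|\ge2^{i+1}. \tag{6}$$

Take $m=2$ and $2^J\asymp(n/\log n)^{1/(2s+2\delta+d)}$. Put $\widehat f=\Pi_JZ^0$ and $B=T''(\widehat f)$. For $i\le J$, let $j(i)$ be the smallest $j\ge i+3$ with $2^{j\gamma}\ge n2^{-id/2}$. We define

$$T^*=T(\widehat f)+T'(\widehat f)(Z^1-\widehat f)+\frac12\sum_{i=0}^JB_i\big(\Pi_{j(i)}(Z^1-\widehat f),\Pi_{j(i)}(Z^2-\widehat f)\big),$$

truncated at $\pm\sup|T|$, the supremum being over $B^s_{\infty,\infty}(M)$. The linear term is well defined, because $T'(\widehat f)(e_l)$ decays faster than any power of $|l|$ (see (14)). Using several truncation levels goes back to Kerkyacharian and Picard (1996).

## 5 Results

### 5.1 Results: arbitrary kernel

**Theorem 1** *Consider model (1) or (2). Let $s>d/2$, let $\mathcal F$ be admissible, and assume $(A_T)$. There is $C=C(T,s,d,M,m)$ such that, for every probability measure $g$ and every $n\ge m+1$,*

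$$\sup_{f\in\mathcal F}\mathbb E\big(\widehat T-T(f)\big)^2\le C\varphi_n .$$

The matching lower bound holds for each nondegenerate functional separately.

**Theorem 2** *In the setting of Theorem 1, assume also $(B_T)$. There is $c=c(T,s,d,M_0)>0$ such that $\mathcal R_n(T,\mathcal F)\ge c\varphi_n$ for every $g$ and every $n$.*

Both theorems apply to $Q$. Hence, for $s>d/2$ and uniformly in $g$,

$$\mathcal R_n(T,\mathcal F)\le C\,\mathcal R_n(Q,\mathcal F)\ \text{ under }(A_T),\qquad \mathcal R_n(T,\mathcal F)\asymp\mathcal R_n(Q,\mathcal F)\ \text{ under }(A_T),(B_T).$$

**Theorem 3** *Consider model (1) and assume $(A_T)$. Take $\kappa_0$, and then $\kappa_1$, large enough in terms of $T,s_0,s_1,d,M,m$. There is $C$ such that, for every $g$, every $n\ge3$ and every $s\in[s_0,s_1]$,*

$$\sup_{f\in B^s_{2,\infty}(M)}\mathbb E\big(\widehat T^{\rm ad}-T(f)\big)^2\le C\min_{J\le\bar J}\big(2^{-4Js}+\lambda_J^2+L_J\big). \tag{7}$$

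*The right side is at most a constant times $\varphi_{n/(\log n)^2}$. For an ordinary smooth kernel it is $O\big(\max(n^{-1},(n/\sqrt{\log n})^{-4s/\gamma})\big)$. For a supersmooth kernel it is $O((\log n)^{-4s/b})$.*

For $d=1$, the last two rates are those that Chesneau (2011) obtains for $Q$ with two different estimators. Theorem 3 thus answers his question when $s\in[s_0,s_1]$ and $M$ is known.

### 5.2 Results: low smoothness

**Theorem 4** *Consider model (1) with $g$ ordinary smooth of degree $\delta\ge0$. Let $s>0$ and assume $(A_T)$. For $n$ large enough,*

$$\sup_{f\in B^s_{\infty,\infty}(M)}\mathbb E\big(T^*-T(f)\big)^2\le C\begin{cases}\max(n^{-1},n^{-4s/\gamma}),& s+\delta>d/4,\\ (\log n)^5\,n^{-6s/(2s+2\delta+d)},& s+\delta\le d/4.\end{cases}$$

The next theorem shows that these powers of $n$ are optimal under $(A_T)$. It also shows that Theorem 1 fails for $s<d/2$, even on Hölder balls.

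**Theorem 5** *Consider model (1). There is a continuous shift-invariant cubic polynomial $T_0$ on $E$ with the following properties.*

*(i) If $g$ is ordinary smooth of degree $\delta$ and $s>0$, then for $n$ large enough,*

$$\mathcal R_n(T_0,B^s_{\infty,\infty}(M))\ge cn^{-6s/(2s+2\delta+d)},\qquad \mathcal R_n(Q,B^s_{\infty,\infty}(M))\ge c\max(n^{-1},n^{-4s/\gamma}).$$

*(ii) If $0<s<d/2$, there are a continuous probability density $g$ and $\eta>0$ such that, for infinitely many $n$,*

$$\mathcal R_n(T_0,B^s_{\infty,\infty}(M))\ge n^\eta\varphi_n\ge cn^\eta\,\mathcal R_n(Q,B^s_{2,\infty}(M)).$$

The bound for $Q$ in (i) is classical and is included for completeness.

## 6 Conclusion and open questions

For $s>d/2$, and under $(A_T)$ and $(B_T)$, the kernel affects the order of the minimax risk only through (3). Table 1 gives three examples.

**Table 1** Minimax mean squared error under $(A_T)$ and $(B_T)$, for $s>d/2$

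| Kernel | Order of $\mathcal R_n(T,\mathcal F)$ |
|---|---|
| Ordinary smooth | $\max(n^{-1},n^{-4s/(2s+2\delta+d/2)})$ |
| Supersmooth | $(\log n)^{-4s/b}$ |
| Boxcar of badly approximable width, $d=1$ | $n^{-2s/(s+2)}$ if $s<2$; $n^{-1}\log n$ if $s=2$; $n^{-1}$ if $s>2$ |

For a boxcar of width $a$, $|g_l|=|\sin\pi la|/(\pi|l|a)$. If $a$ is badly approximable, the points $la$ modulo $1$, for $l\in\Lambda_j\cup\{0\}$, are $c2^{-j}$-separated and $C2^{-j}$-dense (see Johnstone and Raimondo 2004). Hence $\bar\sigma_j^2\asymp V_j^{1/2}\asymp2^{4j}/n$, which gives the last line.

Several questions remain open.

- Does Theorem 1, read as a comparison with $Q$, extend to $B^s_{p,\infty}$ with $p<2$?
- Our proofs use finitely many derivatives of $T$. How many are necessary?
- Which power of $\log n$ is needed in Theorem 4 when $s+\delta\le d/4$?

## 7 Proofs

Constants $c,C$ may change from line to line and never depend on $f$ or $n$. For Theorems 1 and 2 and inequality (7), they do not depend on $g$, and they are uniform for $s$ in compact subsets of $(d/2,\infty)$. Multilinear maps are extended to complex arguments by linearity.

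**Proof of Theorem 1** For a sequence $w$ on $\mathbb Z^d$, put $\|w\|_{(s)}=\sup_j2^{js}\|w1_{\Lambda_j}\|_{\ell_2}$. Since $s>d/2$, we have $\|w\|_{\ell_1}\le C\|w\|_{(s)}$. If $l+l'\in\Lambda_j$ with $j\ge1$, then $\max(|l|,|l'|)\ge2^{j-2}$. Young's inequality therefore gives $\|w*w'\|_{(s)}\le C\|w\|_{(s)}\|w'\|_{(s)}$.

Call a continuous $k$-linear form $B$ on $E$ *$K$-dominated* if

$$|B(e_{l_1},\dots,e_{l_k})|\le w(l_1+\dots+l_k)\quad\text{for some }w\text{ with }\|w\|_{(s)}\le K .$$

Expanding the arguments in Fourier series yields three properties of such a form.

- (D1) Fixing one argument at $h$ gives a $CK\|h\|_{(s)}$-dominated form.
- (D2) If $k=1$, then $|B(h)|\le K\|h\|_*$, where $\|h\|_*=\sum_j2^{-js}\|P_jh\|_2$.
- (D3) If $k=2$, then $|B(h,h')|\le CK\|h\|_2\|h'\|_2$.

The key step is the following proposition, which is proved after the theorem.

**Proposition 1** *Assume $(A_T)$ and $s>d/2$. For every $k\ge1$ and $R>0$, there is $C$ such that $T^{(k)}(f)$ is $C$-dominated for all $f\in B^s_{2,\infty}(R)$.*

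*The bias.* Apply (D2) to $T'$ along the segment from $S_Jf$ to $f$. This gives

$$|T(f)-T(S_Jf)|\le C\|f-S_Jf\|_*\le C2^{-2Js}. \tag{8}$$

*Decomposition of $\widehat T_J$.* Condition on $Z^0$, and consider any pilot with $\|\widehat f\|_{(s)}\le2M$. Put $h_J=S_J(f-\widehat f)$, so that $S_J(Z^r-\widehat f)=h_J+S_J\zeta^r$. Expanding (5) gives

$$\widehat T_J=T(S_Jf)+R_J+A_J+N_J . \tag{9}$$

Here $R_J$ is a Taylor remainder, with $|R_J|\le C\|h_J\|_\infty^{m+1}$. The term $A_J$ collects the products with one noise factor, and $N_J$ those with at least two.

*The remainder.* Put $\theta=2/(m+1)$ and $\epsilon=s(1-\theta)-d/2-\theta d/4$. The choice of $m$ gives $\epsilon>0$. Since $\|P_jh_J\|_2\le C2^{-js}$,

$$\|h_J\|_\infty\le C\sum_{j\le J}2^{jd/2}\|P_jh_J\|_2\le C\sum_{j\le J}2^{-j\epsilon}\big(2^{-jd/4}\|P_jh_J\|_2\big)^\theta .$$

By Jensen's inequality,

$$|R_J|\le C\sum_{j\le J}2^{-j\epsilon}\,2^{-jd/2}\|P_jh_J\|_2^2 . \tag{10}$$

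*The noise terms.* By Proposition 1 and (D1), a term with $i$ noise factors is $B(S_J\zeta^{r_1},\dots,S_J\zeta^{r_i})$, with distinct indices and a $C$-dominated form $B$. Apply (4) to one factor at a time. The conditional second moment is at most

$$C\sum_{|l_1|,\dots,|l_i|<2^J}w(l_1+\dots+l_i)^2\,\sigma_{l_1}^2\cdots\sigma_{l_i}^2\le\begin{cases}CL_J,&i=1,\\ CV_JU_J^{i-2},&i\ge2.\end{cases} \tag{11}$$

For $i\ge2$ we used $\|w\|_{\ell_2}\le C$ and $\sum_{l_1+l_2=q}\sigma_{l_1}^2\sigma_{l_2}^2\le V_J$.

*Conclusion.* Let $J=J_n$. It does not exceed any minimiser in (3), so $V_J+L_J\le\varphi_n$. If $J\ge1$, then $\varphi_n<2^{-4(J-1)s}\le2^{-2(J-1)d}$, and

$$U_J\le2^{(J+1)d/2}V_J^{1/2}\le2^d . \tag{12}$$

The bound $U_J\le2^d$ is trivial for $J=0$. Hence $\mathbb E(A_J^2+N_J^2)\le C\varphi_n$.

Projection on a ball is a contraction, so $\|P_jh_J\|_2\le\|P_j\zeta^0\|_2$. By (4), $\mathbb E\|P_j\zeta^0\|_2^4\le C2^{jd}V_J$. Then (10) gives $\mathbb ER_J^2\le CV_J$. Together with (8), this proves Theorem 1. ∎

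**Proof of Proposition 1** We need a composition lemma for Banach-valued functions, for which Plancherel's identity is not available.

**Lemma 1** *Let $X$ be a complex Banach space, $G:\mathbb T^d\times E\to X$ a smooth map, and $s>d/2$. For $f\in B^s_{2,\infty}(R)$, the Fourier coefficients of $F(y)=G(y,\tau_yf)$ satisfy*

$$\sum_{q\in\Lambda_i}\|F_q\|_X^2\le C2^{-2is},\qquad i\ge0.$$

*Proof of Lemma 1* Write $\|F\|_A=\sum_q\|F_q\|$. Up to constants, this norm is submultiplicative for pointwise evaluation of multilinear maps. Let $\mathcal B_j$ be the set of $f\in B^s_{2,\infty}(R)$ with $f=S_jf$, and put

$$\omega_j(G)=\sup_{f\in\mathcal B_j}\|y\mapsto G(y,\tau_yf)\|_A .$$

With $\eta=s-d/2$, we have $\|y\mapsto\tau_yP_jf\|_A=\sum_{\Lambda_j}|f_l|\le C2^{-j\eta}$. Thus $\|\partial_y^\alpha\tau_yf\|_A\le C2^{j|\alpha|}$ for $f\in\mathcal B_j$.

*Step 1: $\omega_j(G)$ is bounded.* For $f\in\mathcal B_j$, the chain rule gives $\sup_y\|\partial^\alpha F(y)\|\le C2^{j|\alpha|}$. Hence $\|F_q\|\le C(1+2^{-j}|q|)^{-d-1}$, and $\omega_j(G)\le C2^{jd}$.

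To improve this, we use the telescoping device of Meyer (1981):

$$F(y)=G(y,0)+\sum_{j\ge0}H_j(y)[\tau_yP_jf],\qquad H_j(y)=\int_0^1\partial_fG\big(y,\tau_y(S_{j-1}f+tP_jf)\big)\,\mathrm dt . \tag{13}$$

The series converges uniformly. Since $S_{j-1}f+tP_jf\in\mathcal B_j$,

$$\omega_J(G)\le C+C\sum_{j\le J}2^{-j\eta}\,\omega_j(\partial_fG).$$

Suppose that $\omega_j(G)=O(2^{j\beta})$ for all smooth maps $G$ into all spaces $X$. The map $\partial_fG$ is smooth too, so the same statement holds with $\max(\beta-\eta/2,0)$ in place of $\beta$. Starting from $\beta=d$, we reach $\beta=0$ in finitely many steps.

*Step 2: decay.* By the chain rule, $\partial^\alpha H_j$ is a finite sum of terms, each integrated in $t$. In each term, a derivative of $G$ is evaluated at $(y,\tau_yv)$ with $v\in\mathcal B_j$. It is applied to derivatives of $\tau_yv$ of total order at most $|\alpha|$. Step 1 gives $\|\partial^\alpha H_j\|_A\le C2^{j|\alpha|}$. Therefore, for any integer $L$,

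$$\sum_{|q|\ge2^{i-2}}\|(H_j)_q\|\le C2^{-L(i-j)} .$$

If $i\ge j+2$, only these coefficients of $H_j$ contribute to the frequencies $\Lambda_i$ of the $j$th term of (13). By Young's inequality, the $\ell_2(\Lambda_i)$ norm of the coefficients of this term is at most $C2^{-js}2^{-L(i-j)_+}$, for all $i$ and $j$. Take $L>s$ and sum over $j$. The coefficients of $G(\cdot,0)$ decay rapidly, and Lemma 1 follows.

Now let $G_k(y,f)$ be the $k$th derivative in $f$ of $T(\tau_{-y}f)$. By $(A_T)$, it is a smooth map into the space of $k$-linear forms. Differentiating $T(f+\tau_{-y}h)=T(\tau_{-y}(\tau_yf+h))$ in $h$ gives

$$T^{(k)}(f)(\tau_{-y}h_1,\dots,\tau_{-y}h_k)=F(y)(h_1,\dots,h_k),\qquad F(y)=G_k(y,\tau_yf). \tag{14}$$

Take $h_i=e_{l_i}$ and $q=l_1+\dots+l_k$. The left side is $e_{-q}(y)\,T^{(k)}(f)(e_{l_1},\dots,e_{l_k})$. Hence

$$T^{(k)}(f)(e_{l_1},\dots,e_{l_k})=F_{-q}(e_{l_1},\dots,e_{l_k}).$$

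By Lemma 1, the sequence $w(q)=\|F_{-q}\|$ has the required properties. ∎

**Proof of Theorem 2** For any $f^0\in\mathcal F$ and any prior $\pi$ on $\mathcal F$,

$$\Big|\int T\,\mathrm d\pi-T(f^0)\Big|\le\Big(2+\chi^2(\mathbb P_\pi,\mathbb P_{f^0})^{1/2}\Big)\,\mathcal R_n(T,\mathcal F)^{1/2}. \tag{15}$$

Indeed, an estimator with maximal risk $R$ has bias at most $R^{1/2}$. By the Cauchy–Schwarz inequality, its means under $\mathbb P_\pi$ and $\mathbb P_{f^0}$ differ by at most $(\chi^2R)^{1/2}$. This is the argument of Brown and Low (1996).

Replacing $T$ by $-T$ if necessary, we may take the form in $(B_T)$ to be positive. Proposition 1 with $k=3$ and (D1)–(D3) give, for $\|v\|_{(s)}\le1$,

$$|(T''(v)-T''(0))(u,h)|\le C\|v\|_{(s)}\min\big(\|u\|_2\|h\|_2,\ \|u\|_{(s)}\|h\|_*\big). \tag{16}$$

For $j\ge1$, put $a_j=2^{-js}$, $v_j=(\sum_{\Lambda_j}\sigma_l^4)^{1/2}$, $x_j=\min(v_j,a_j^2)$ and $y_j=\min(\bar\sigma_j,a_j)$. Set

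$$\mathbf X^2=\sum_{j\ge1}x_j^2,\qquad \mathbf Y^2=\sum_{j\ge1}a_j^2y_j^2 .$$

Let $J+1$ be the first $j\ge1$ with $v_j>a_j^2$. Then $x_{J+1}=a_{J+1}^2$, while $x_j=v_j$ and $y_j=\bar\sigma_j$ for $1\le j\le J$. Use this $J$ in (3), and recall that $\sigma_0\le\min(1,\sigma_l)$. We obtain $\varphi_n\le C(\mathbf X^2+\mathbf Y^2)$.

Let $c_l=\sqrt2\cos(2\pi l\cdot x)$, and let $\epsilon>0$ be a small constant.

*The lower bound $\mathbf X^2$.* Let $\Lambda_j^+$ contain one element of each pair $\pm l$ in $\Lambda_j$. Define a probability on it by $p_l=2\sigma_l^4/v_j^2$. If $v_j=\infty$, use instead a point mass at an $l$ with $g_l=0$. Let $\pi$ be the law of

$$h=\sum_{j\ge1}\sum_{l\in\Lambda_j^+}\pm b_lc_l,\qquad b_l^2=\epsilon^2p_lx_j^2/\mathbf X,$$

with independent uniform signs. Then $\|P_jh\|_2^2\le\epsilon^2a_j^2$, so $h\in\mathcal F$. Also $\|h\|_2^2=\epsilon^2\mathbf X$ and $\sum b_l^4/\sigma_l^4\le2\epsilon^4$. With $h'$ an independent copy of $h$, we have in both models

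$$1+\chi^2(\mathbb P_\pi,\mathbb P_0)\le\mathbb E\,e^{n\langle g\star h,\,g\star h'\rangle}=\prod_l\cosh(b_l^2/\sigma_l^2)\le e^{\epsilon^4}.$$

By $(B_T)$ and (16), $T(h)+T(-h)-2T(0)\ge c\|h\|_2^2$. Since $\pi$ is symmetric, (15) gives $\mathcal R_n\ge c\mathbf X^2$.

*The lower bound $\mathbf Y^2$.* Choose $l_j\in\Lambda_j$ with $\sigma_{l_j}=\bar\sigma_j$. Put $\beta_j=a_jy_j^2/\mathbf Y\le y_j$. For signs $\omega_j$, let

$$u=\epsilon\sum_j\omega_ja_jc_{l_j},\qquad h=\epsilon\sum_j\omega_j\beta_jc_{l_j}.$$

Then $u$, $h$ and $u+h$ belong to $\mathcal F$. Moreover $\|h\|_*=\epsilon\mathbf Y$ and $n\|g\star h\|_2^2\le\epsilon^2$.

The average of $T''(0)(u,h)$ over the signs is $\epsilon^2\sum_ja_j\beta_jT''(0)(c_{l_j},c_{l_j})\ge c\epsilon^2\mathbf Y$. Fix signs that achieve this bound. By (16),

$$T(u+h)-T(u)-T(h)+T(0)=\int_0^1\!\!\int_0^1T''(tu+t'h)(u,h)\,\mathrm dt\,\mathrm dt'\ge(c\epsilon^2-C\epsilon^3)\mathbf Y .$$

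So the values of $T$ differ by at least $c\mathbf Y$ on one of the pairs $(0,h)$ and $(u,u+h)$. For either pair, $1+\chi^2\le e^{2\epsilon^2}$; in model (2) this uses $\|u\|_\infty\le1/2$. Thus (15) gives $\mathcal R_n\ge c\mathbf Y^2$. ∎

**Proof of Theorem 3** Since $U_J\ge2^{Jd}/n$, we have $\bar J\le C\log n$.

*The pilot.* By Gaussian concentration, for large $\kappa_0$ the event $\Omega_0=\{\|P_j\zeta^0\|_2\le t_j\text{ for all }j\le\bar J\}$ has probability at least $1-C/n$. On $\Omega_0$,

$$\|P_j(\widehat f-f)\|_2\le\min(3t_j,\|P_jf\|_2),\qquad j\le\bar J.$$

Hence $\|\widehat f\|_{(s)}\le2M$, and (9)–(11) apply. As $t_j^2\le C2^{jd/2}\lambda_J$ for $j\le J$, (10) gives $|R_J|\le C\lambda_J$. We now condition on $Z^0$ in $\Omega_0$. Each of the three tail bounds below fails with probability at most $Cn^{-2}$.

*The term $N_J$.* A term with two noise factors is a bilinear form in independent standard Gaussian vectors. Its Hilbert–Schmidt norm is at most $CV_J^{1/2}$ by (11). Its operator norm is at most $C\mu_J^2$ by (D3). The Hanson–Wright inequality bounds it by $C\lambda_J$.

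For a term with $i\ge3$ factors, Gaussian hypercontractivity and (11) give the bound

$$C(\log n)^{i/2}V_J^{1/2}U_J^{(i-2)/2}\le C(V_J\log n)^{1/2}.$$

*The term $A_J$.* It is a linear combination of the variables

$$T^{(k)}(S_J\widehat f)(h_J,\dots,h_J,S_J\zeta^r).$$

For $J'>J$, replace $J$ by $J'$ in one position at a time. In the last position, use (D2). In the other positions, use (D1) and (D3), applied to $T^{(k+1)}$ for the base point. This shows that the linear form acting on $\zeta^r$ changes by at most $C2^{-Js}$ in $\mathbb L^2$ norm. The Gaussian tail bound then gives

$$|A_{J'}-A_J|\le C2^{-Js}\mu_{J'}\sqrt{\log n}\le C(2^{-2Js}+\lambda_{J'}).$$

*Selection of the level.* By these bounds and (8), outside an event of probability $C/n$ we have, for all $J\le J'\le\bar J$,

$$|R_J|+|N_J|\le C\lambda_J,\qquad|\widehat T_{J'}-\widehat T_J|\le C(2^{-2Js}+\lambda_{J'}).$$

Let $J_*$ be the largest $J\le\bar J$ with $\lambda_J\le2^{-2Js}$, or $0$ if there is none. For $J_*<J'\le\bar J$, we have $\lambda_{J'}>2^{-2(J_*+1)s}$. So, for large $\kappa_1$, the bounds above imply $\widehat J\le J_*$ and $|\widehat T_{\widehat J}-\widehat T_{J_*}|\le\kappa_1\lambda_{J_*}$. Using (11), the truncation and $L_0=1/n$, the risk is at most

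$$C(2^{-4J_*s}+\lambda_{J_*}^2+L_{J_*}).$$

We compare this with the expression in (7) at any $J\le\bar J$. If $J>J_*$, then $2^{-4J_*s}\le C\lambda_J^2$, and the other two terms are monotone. If $J<J_*$, then $\mu_{J_*}^2\le\lambda_{J_*}\le2^{-2Js}$, so $L_{J_*}\le L_J+C2^{-4Js}$. This proves (7).

*The particular rates.* For $n'=n/(\log n)^2$, (12) shows that $J_{n'}\le\bar J$. Since $\lambda_J^2\le4V_J(\log n)^2$, the choice $J=J_{n'}$ gives the bound $C\varphi_{n'}$.

For an ordinary smooth kernel, take $2^{J\gamma}\asymp n/\sqrt{\log n}$. Then $\lambda_J\le C2^{-2Js}$ and $L_J\le C(n^{-1}+2^{-4Js})$. For a supersmooth kernel, take $2^J$ of order $(\log n)^{1/b}$ with a small constant. In both cases $U_J$ is at most a negative power of $n$, so $J\le\bar J$ for large $n$. ∎

**Proof of Theorem 4** We use two lemmas. Norms of bilinear forms refer to the uniform norm.

**Lemma 2** *Let $f\in B^s_{\infty,\infty}(R)$ have its frequencies in $\{|l|<2^{j+1}\}$, and let $B=T''(f)$. For every $L>0$, $\|B_i\|\le C2^{-is}2^{-L(i-j)_+}$, and $B=\sum_iB_i$.*

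*Proof of Lemma 2* By (14), $B^y=F(y)=G_2(y,\tau_yf)$, so $B_i=(\Delta_iF)(0)$. Write (13) with $\Pi_k,\Delta_k$ in place of $S_k,P_k$. Only the terms $k\le j+1$ occur. By Bernstein's inequality and the chain rule, the derivatives of order $|\alpha|$ of the $k$th term are bounded by $C2^{k|\alpha|-ks}$. Its image under $\Delta_i$ is thus bounded by $C2^{-ks}2^{-(L+s)(i-k)_+}$. Summing over $k$ proves the lemma, since $G_2(\cdot,0)$ is $C^\infty$ and $F$ is continuous.

**Lemma 3** *For every bounded bilinear form $B$ on $E$ and every $i$, there is a probability measure $\nu$ such that*

$$|B_i(u,v)|\le C2^{id/2}\|B_i\|\,\|u\|_{\mathbb L^2(\nu)}\|v\|_2,\qquad u,v\in E .$$

*Proof of Lemma 3* Grothendieck's theorem (see Pisier 2012) provides probability measures $\nu_1,\nu_2$ with

$$|B_i(u,v)|\le K_G\|B_i\|\,\|u\|_{\mathbb L^2(\nu_1)}\|v\|_{\mathbb L^2(\nu_2)},$$

where $K_G$ is universal. Let $K$ be the kernel of $\Pi_{i+1}$. By (6), $B_i(u,v)=\int K(y)(B_i)^y(u,v)\,\mathrm dy$. The Cauchy–Schwarz inequality gives

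$$|B_i(u,v)|^2\le K_G^2\|B_i\|^2\iint|K(y)|u(x-y)^2\,\mathrm dy\,\mathrm d\nu_1(x)\iint|K(y)|v(x-y)^2\,\mathrm dy\,\mathrm d\nu_2(x).$$

Use $\|K\|_1\le C$ in the first integral and $\|K\|_\infty\le C2^{id}$ in the second. This proves Lemma 3.

Put $r=2^{-Js}$ and $\epsilon_j=n^{-1/2}2^{j\delta}$, so that $r\asymp2^{Jd/2}\epsilon_J\sqrt{\log n}$. The field $\Pi_j\zeta$ has pointwise variance at most $C2^{jd}\epsilon_j^2$. Its covariance operator has norm at most $C\epsilon_j^2$.

Bernstein's inequality and a union bound on a grid give $\|\Pi_J\zeta^0\|_\infty\le Cr$ with probability at least $1-1/n$. The complement contributes $C/n$ to the risk, so we condition on $Z^0$ in this event. Then $\widehat f$ and $h=f-\widehat f$ lie in $B^s_{\infty,\infty}(C)$, and $\|h\|_\infty\le Cr$. By Taylor's formula and Lemma 2,

$$T(f)=T(\widehat f)+T'(\widehat f)(h)+\frac12\sum_{i\le J}B_i(h,h)+O(r^3).$$

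*The quadratic terms.* Let $j=j(i)$. Since $n2^{-id/2}\ge c2^{J\gamma+(J-i)d/2}$, we have $2^{j\gamma}\asymp n2^{-id/2}$ and

$$\frac{r}{2^{jd/2}\epsilon_j}\le C\sqrt J\,2^{-c(J-i)}\le C\sqrt{1+i}.$$

The truncation error is $B_i(h-\Pi_jh,h+\Pi_jh)$. By (6) and $j\ge i+3$, we may apply $I-\Pi_{j-2}$ to the second argument. The error is therefore at most $C2^{-is}2^{-2js}$.

By Lemma 3 and the symmetry of $B_i$, the three noise terms have standard deviation at most

$$C2^{-is}2^{id/2}\epsilon_j\,(r+2^{jd/2}\epsilon_j)\le C\sqrt{1+i}\;2^{-is}2^{-2js}.$$

The total root mean squared error of the quadratic terms is thus at most

$$Cn^{-2s/\gamma}\sum_{i\le J}\sqrt{1+i}\;2^{is(d/\gamma-1)} . \tag{17}$$

*The linear term.* It is estimated without bias. Write

$$T'(\widehat f)=T'(0)+\sum_{j\le J+1}\sum_{i\ge0}B^{(j)}_i(\Delta_j\widehat f,\cdot),\qquad B^{(j)}=\int_0^1T''(\Pi_{j-1}\widehat f+t\Delta_j\widehat f)\,\mathrm dt .$$

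By (14), $T'(0)(e_l)$ decays rapidly. The term $(i,j)$ involves only frequencies $|l|<2^{\max(i,j)+2}$. By Lemmas 2 and 3, its $\mathbb L^2$ norm is at most $C2^{i(d/2-s)}2^{-js}2^{-L(i-j)_+}$. For large $L$, the standard deviation of $T'(\widehat f)(\zeta^1)$ is therefore at most

$$Cn^{-1/2}\sum_{i\le j\le J+1}2^{i(d/2-s)}2^{j(\delta-s)}\le CJ^2\max\big(n^{-1/2},\ r^22^{-Jd/2},\ r^3\big). \tag{18}$$

*The case $s+\delta>d/4$, that is, $\gamma>d$.* The sum in (17) is bounded. Both $r^3$ and $r^22^{-Jd/2}$ are smaller than $n^{-2s/\gamma}$ by a power of $n$. If $s<\delta+d/4$, so is $n^{-1/2}$, and the claim follows. If $s\ge\delta+d/4$, then $s>\delta$ and $2s>\delta+d/2$. The double sum in (18) is then bounded, and the claim follows again.

*The case $\gamma\le d$.* Put $\rho=n^{-3s/(2s+2\delta+d)}$. Then (17) is at most $C(\log n)^{3/2}\rho$. Since $s\le d/4$, the maximum in (18) is at most $Cr^3\le C(\log n)^{1/2}\rho$. The risk is at most $C(\log n)^5\rho^2$. ∎

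**Proof of Theorem 5** The Rudin–Shapiro signs $(\varrho_k)_{k\ge0}$ satisfy $\sup_x|\sum_{k<N}\varrho_ke^{ikx}|\le C\sqrt N$ for all $N$ (Rudin 1959). Let $\Gamma$ be the Fourier multiplier $\varrho_{|l_1|}\cdots\varrho_{|l_d|}$. It is a real isometry of $\mathbb L^2$, and $\Gamma^2=I$. Define

$$T_0(f)=\int f\,(\Gamma f)^2 .$$

This polynomial is shift-invariant, and $|\int u\,\Gamma v\,\Gamma w|\le\|u\|_\infty\|v\|_2\|w\|_2$. Hence $(A_T)$ holds.

Let $D_j=\sum_{l\in\Lambda_j}e_l$, so that $\|\Gamma D_j\|_\infty\le C2^{jd/2}$. With $a=2^{-js}$, put

$$u=\epsilon a2^{-jd/2}\Gamma D_{j+2},\qquad h=\epsilon a2^{-jd}D_j .$$

Both functions are bounded by $C\epsilon a$ and have frequencies of order $2^j$. So $u$ and $u+h$ belong to $B^s_{\infty,\infty}(M)$ for small $\epsilon$. Each $q\in\Lambda_j$ is a difference of two elements of $\Lambda_{j+2}$ in at least $2^{jd}$ ways, so $\int D_jD_{j+2}^2\ge c2^{2jd}$. It follows that

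$$T_0(u+h)-T_0(u)=\int h(\Gamma u)^2+\int(u+h)\,\Gamma(2u+h)\,\Gamma h\ge\epsilon^3a^3(c-C2^{-jd/2}).$$

If $\min_{\Lambda_j}\sigma_l\ge c2^{-j(s+d/2)}$, then $n\|g\star h\|_2^2\le C$. For large $j$, (15) then gives

$$\mathcal R_n(T_0,B^s_{\infty,\infty}(M))\ge c2^{-6js}. \tag{19}$$

*Proof of (i).* For $T_0$, apply (19) with $2^j\asymp n^{1/(2s+2\delta+d)}$.

For $Q$, two constant functions near $M/2$, at distance $n^{-1/2}$, give the bound $c/n$. Next take $2^{j\gamma}\asymp n$ and $h=\epsilon2^{-j(s+d/2)}\sum_k\pm\psi_{j,k}$, with independent uniform signs. Here the $\psi_{j,k}$ are the $2^{jd}$ tensor products of periodized Meyer wavelets of level $j$. Then $h\in B^s_{\infty,\infty}(M)$ and $Q(h)=\epsilon^22^{-2js}$.

On the frequencies of $h$, we have $\sigma_l\ge cn^{-1/2}2^{j\delta}$. Lowering all these noise levels to this common value can only increase the divergence. Hence

$$1+\chi^2\le\cosh\big(Cn2^{-j(2s+2\delta+d)}\big)^{2^{jd}}\le C,$$

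and (15) gives the bound $cn^{-4s/\gamma}$.

*Proof of (ii).* For any $s>0$, the estimator $\langle S_JZ^1,S_JZ^2\rangle$ of $Q$ has squared bias at most $C2^{-4Js}$ and variance at most $C(V_J+L_J)$. Thus $\mathcal R_n(Q,B^s_{2,\infty}(M))\le C\varphi_n$.

Call a level *special* if it is a factorial. For $l\in\Lambda_i$ with $i\ge1$, put $g_l=c_02^{-iK}$ if $i$ is special and $g_l=c_02^{-i(d+1)}$ otherwise. Here $K$ is large and $c_0$ is small. With $g_0=1$, this defines a continuous probability density.

Let $j$ be a large special level, and choose $n\asymp2^{j(2K+2s+d)}$. Then $\sigma_l\asymp2^{-j(s+d/2)}$ on $\Lambda_j$, so (19) holds.

In (3), take $J=\lceil j(1+d/(4s))\rceil$. The bias and the level $j$ contribute at most $C2^{-j(4s+d)}$. Every other special level up to $J$ is at most $j/2$. So, for large $K$, we have $\sigma_l\le C2^{-jK/2}$ on all levels $i\le J$ with $i\ne j$. These levels contribute at most $C2^{Jd-jK}\le C2^{-j(4s+d)}$.

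Hence $\mathcal R_n(T_0,B^s_{\infty,\infty}(M))/\varphi_n\ge c2^{j(d-2s)}$, which is a positive power of $n$. ∎

## References

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Series A, 50*, 381–393.

Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *The Annals of Statistics, 23*, 11–29.

Brown, L. D., Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics, 24*, 2524–2535.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *The Annals of Statistics, 35*, 1907–1930.

Butucea, C., Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli, 15*, 69–98.

Butucea, C., Méziani, K. (2011). Quadratic functional estimation in inverse problems. *Statistical Methodology, 8*, 31–41.

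Chang, W., Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chesneau, C. (2011). On adaptive wavelet estimation of a quadratic functional from a deconvolution problem. *Annals of the Institute of Statistical Mathematics, 63*, 405–429.

Ibragimov, I. A., Nemirovski, A. S., Khasminskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and Its Applications, 31*, 391–406.

Johnstone, I. M., Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *The Annals of Statistics, 32*, 1781–1804.

Kerkyacharian, G., Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *The Annals of Statistics, 24*, 485–507.

Koltchinskii, V., Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

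Koltchinskii, V., Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 57*, 351–386.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *The Annals of Statistics, 24*, 659–681.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications, 35*, 454–466.

Meyer, Y. (1981). Remarques sur un théorème de J.-M. Bony. *Supplemento ai Rendiconti del Circolo Matematico di Palermo, 1*, 1–20.

Mukherjee, R., Tchetgen Tchetgen, E., Robins, J. (2015). Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society, 49*, 237–323.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society, 10*, 855–859.

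Schluttenhofer, S., Johannes, J. (2020). Minimax testing and quadratic functional estimation for circular convolution. arXiv:2004.12714.
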